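\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\val}{\mathrm{val}}

\title{A Size Threshold for the $1/\eps^2$ Phases of\\ Push-Relabel Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lahn, Raghvendra and Zhang approximate the assignment problem within $\eps n$ using $O(1/\eps^2)$ greedy steps. Each step computes a maximal matching among the edges that the current dual weights make admissible. We show that this count is optimal once $\log n$ reaches about $1/\eps^2$, and not before.

If $\log n\ge\eps^{-2}\log(1/\eps)$, every deterministic algorithm that reads the costs through greedy steps needs $\Omega(1/\eps^2)$ of them, however it chooses its dual weights and whatever it remembers. This holds for metric costs, and it remains true if every step returns a matching within one percent of the maximum size. The exponential size of the instances is necessary: we prove that $O(\eps^{-1}\sqrt{\log n}\,\log^2(1/\eps))$ greedy steps always suffice.
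\end{abstract}

\section{Introduction}

Combinatorial algorithms for optimal transport (OT) alternate between matching along admissible edges and adjusting dual weights. Lahn, Mulchandani and Raghvendra~\cite{LMR} reach additive error $\eps$ in $O(1/\eps)$ iterations, but each iteration needs shortest paths and augmentations. The push-relabel algorithm of Lahn, Raghvendra and Zhang~\cite{LRZ} needs only one maximal matching per phase. This makes it easy to parallelize, and raises the number of phases to $O(1/\eps^2)$. We ask whether the extra factor of $1/\eps$ comes from their relabeling rule or from the use of maximal matchings itself.

The same count appears in the auction algorithm of Assadi, Liu and Tarjan~\cite{ALT} for unweighted matching. Konrad, Naidu, Walton and Wang~\cite{KNWW} recently showed that it is tight for that particular algorithm. They ask whether another algorithm can use fewer maximal matchings, and whether even an $\Omega(1/\eps)$ lower bound holds in general. Binti Khalil and Konrad~\cite{KK} proved an $\Omega(1/\eps)$ bound for maximal matchings of \emph{induced} subgraphs, a model without dual weights. For arbitrary subgraphs, tight bounds are known for up to three queries~\cite{KNS}. For general semi-streaming algorithms, a lower bound of $\Omega(\log(1/\eps))$ passes is known~\cite{LNNS}. There are methods with $\widetilde O(1/\eps)$ rounds, but they read the input through matrix-vector products~\cite{JST} or weighted edge sampling~\cite{Assadi}.

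In the \emph{assignment problem}, $A$ and $B$ have $n\ge3$ points each, and each edge $(a,b)\in A\times B$ has a cost $c(a,b)\in[0,1]$. Let $\opt$ be the least cost of a perfect matching. A perfect matching $M$ is \emph{$\eps$-approximate} if $c(M)\le\opt+\eps n$. Throughout, $0<\eps\le1/2$.

In a \emph{greedy step}, an algorithm chooses any dual weights $y:A\cup B\to\mathbb R$. An edge is \emph{admissible} if
\[
y(a)+y(b)>c(a,b).
\]
The algorithm receives a maximal matching of the admissible edges, together with the costs of the edges in that matching. It can exclude a vertex by giving it a very negative weight. Algorithms are deterministic and have no other access to $c$. Their time and memory are unlimited, and their output may use edges they have never seen. Let $Q(n,\eps)$ be the least number of greedy steps that guarantees an $\eps$-approximate matching, whichever maximal matchings are returned.

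The algorithm of~\cite{LRZ} is of this kind. Its dual weights are multiples of $\eps$ and satisfy $y(a)+y(b)\le\eps\lfloor c(a,b)/\eps\rfloor+\eps$. It matches the free vertices of $B$ along edges where equality holds, and equality holds exactly when $y(a)+y(b)>c(a,b)$. Hence $Q(n,\eps)=O(1/\eps^2)$. The model also permits cost scaling, momentum, and exact re-optimization over all edges seen so far.

\paragraph{Our Results:}
\begin{itemize}
\item We prove $Q(n,\eps)=\Omega(\min\{1/\eps^2,\ \log n/\log\log n\})$ for small $\eps$ and large $n$ (Theorem~\ref{thm:lower}). The costs are metric, and each step is answered by the ordinary greedy rule that scans the cheapest edges first.
\item The bound survives a much stronger step. If every step returns at least a $1-\delta$ fraction of a maximum matching, then $\Omega(\delta^2/\eps^2)$ steps are still needed for large $n$ (Theorem~\ref{thm:near}).
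\item We prove $Q(n,\eps)=O(\eps^{-1}\sqrt{\log n}\,\log^2(1/\eps))$ (Theorem~\ref{thm:upper}). So the hard instances cannot be made much smaller. As $\eps\to0$,
\[
Q(n,\eps)=\begin{cases}
\Theta(1/\eps^2)&\text{if }\log n\ge\eps^{-2}\log(1/\eps),\\
o(1/\eps^2)&\text{if }\log n=o\big(\eps^{-2}/\log^4(1/\eps)\big).
\end{cases}
\]
\end{itemize}

In the second range, the upper bound answers the first question of~\cite{KNWW} for graphs with a matching of linear size. The lower bound answers the analogue of their second question for assignment with dual-weight queries. We do not determine $Q$ in the second range, and the lower bounds do not cover randomized algorithms. The upper bound counts greedy steps only. It solves convex programs between steps, so we claim no improvement in parallel time.

The lower bound uses a resisting oracle in the tradition of Nemirovski and Yudin~\cite{NY}. Offering old edges before new ones, so that one scanning order explains all answers, is taken from~\cite{KK}. Hypercube-like adversaries also appear in the cut-matching game~\cite{OSVV}. The upper bound combines a level method~\cite{LNN} with curved surrogate losses, as in the online Newton method~\cite{HAK}. Its key lemma draws on the entropy potential of Khandekar, Khot, Orecchia and Vishnoi~\cite{KKOV} and on the linear tilts of Eldan's stochastic localization~\cite{Eldan}.

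\paragraph{Organization:} Section~\ref{sec:construction} describes the adversary, and Section~\ref{sec:analysis} derives both lower bounds from it. Section~\ref{sec:upper} proves the upper bound and carries it over to OT.

\section{Construction}\label{sec:construction}

Fix an algorithm that takes $T\ge1$ greedy steps. We build its input while it runs. The input has an obvious perfect matching of cost $n/2$, and some further edges, called links, that each save $\Theta(\eps)$. Closing a chain of links into a cycle costs $1/2$, so a chain is useful only if its length is $\Omega(1/\eps)$. Every link that we reveal will raise a certain height by one, and the height of a random vertex will be a random walk with $T$ steps. Useful chains are therefore rare until $\sqrt T$ is of order $1/\eps$.

\subsection{Preliminaries}

Let $k\ge2$ be an integer. The value $k=2$ suffices until Section~\ref{sec:near}. Put
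\[
\gamma=3\eps,\qquad \eta=\frac1{100kT},\qquad m=\lceil\eta^{-4}\ln(3n)\rceil,\qquad
\lambda_t=\frac12-2\gamma+\frac{\gamma t}{T+1},
\]
and assume that
\begin{equation}\label{eq:param}
T\le(40k\eps)^{-2}\qquad\text{and}\qquad 8(km)^T\le n.
\end{equation}
Then $\eps\le1/80$, so $2\gamma<1/8$ and $1/3<\lambda_1<\dots<\lambda_{T+1}=1/2-\gamma$.

Write $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$. The initial costs are $c_0(a_v,b_v)=1/2$, and $c_0(a_u,b_v)=1$ for $u\ne v$. In phase $t$, the adversary chooses a matching $E_t$ of \emph{links} and lowers their costs to $\lambda_t$. This gives the costs $c_t$. One more matching $E_{T+1}$ is chosen after the algorithm stops, and the true input is $c=c_{T+1}$. All costs lie in $[1/3,1]$. They extend to a metric if distinct points on the same side are put at distance $2/3$.

The \emph{cheapest-first rule} scans the admissible edges by increasing cost, breaking ties in a fixed order. It keeps an edge if both endpoints are still free.

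Let $n'$ be the largest multiple of $(km)^T$ that is at most $n$, so $n'\ge8n/9$. After phase $t$, the indices $1,\dots,n'$ are partitioned into \emph{blocks} of size $(km)^t$. The adversary also keeps disjoint sets of indices called \emph{families}, each with exactly one index in every block. Two distinct members of a family are \emph{twins}. Initially the blocks are singletons and there is one family. Links will only be placed between twins.

\subsection{The Adversary}\label{sec:adversary}

Let $y$ be the dual weights of the $t$-th greedy step, and let $N$ be the current number of blocks. Put $\alpha_v=y(a_v)$ and $\beta_v=\lambda_t-y(b_v)$. At cost $\lambda_t$, the edge $(a_u,b_v)$ would be admissible exactly when $\alpha_u>\beta_v$. Phase $t$ has three steps.

\begin{itemize}
\item[(I)] \emph{Quiet classes:} Treat each family separately. While some real $q$ satisfies $\alpha_v\le q\le\beta_v$ for at least $\eta N$ unclassified members $v$, make these members a \emph{quiet class}. If fewer than $6k\eta N$ members remain at the end, discard them. Otherwise call them \emph{loud}.
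\item[(II)] \emph{Loud classes:} Apply the cheapest-first rule to the admissible edges of $E_1\cup\dots\cup E_{t-1}$, and let $P$ be the result. Split the loud members $v$ of each family into three classes: $P$ matches $a_v$; $P$ matches $b_v$ but not $a_v$; $P$ matches neither. Declare the last class \emph{open}.
\item[(III)] \emph{Merging:} Form the new blocks, the links $E_t$ and the new families by Lemma~\ref{lem:merge}. Answer with the cheapest-first matching $M_t$ for $y$ and the costs $c_t$.
\end{itemize}

To merge, we partition the blocks into \emph{groups} of $m$, and arrange the groups into sequences of length $k$. Each sequence becomes a new block. The \emph{rank} $r_t(v)\in\{1,\dots,k\}$ is the position of the group of $v$ in its sequence.

\begin{lemma}\label{lem:merge}
Suppose that the loud members of each family are split into at most eight classes, of which at most two are open. Then the groups, a matching $E_t$ and the new families can be chosen with the following properties.
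\begin{itemize}
\item[(a)] If $(a_u,b_v)\in E_t$, then $u$ and $v$ lie in the same open class and the same new block, $r_t(v)=r_t(u)+1$, and $\alpha_u>\beta_v$. An open class $X$ receives at least $(1-1/k)|X|-3\eta N$ links.
\item[(b)] Each new family lies within one class, and $r_t$ is constant on it. If the class is open, then $E_t$ matches $a_v$ for all members $v$ of the family, or matches $b_v$ for all of them.
\item[(c)] At most $12k\eta N$ members of each old family belong to no new family.
\end{itemize}
\end{lemma}

\begin{proof}
A subset of a family can be viewed as a set of blocks. Consider all classes and, for each open class $X$, all sets $\{v\in X:\alpha_v\le q\}$ and $\{v\in X:\beta_v<q\}$. There are at most $3N$ such nonempty sets per family, and at most $3n$ in total. Choose the groups uniformly at random. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, a given set $Y$ and group $G$ violate
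\begin{equation}\label{eq:balance}
\big|\,|Y\cap G|-m|Y|/N\,\big|\le\eta^2m
\end{equation}
with probability at most $2e^{-2\eta^4m}\le2/(9n^2)$. There are at most $n$ groups, so some choice satisfies~\eqref{eq:balance} for all $Y$ and $G$. Fix it, and form the sequences arbitrarily.

Let $X$ be an open class and let $G,G'$ be consecutive groups of a sequence. Join $u\in X\cap G$ to $v\in X\cap G'$ when $\alpha_u>\beta_v$. Take a nonempty $S\subseteq X\cap G$ and let $q=\max_{u\in S}\alpha_u$. Its neighborhood is $\Gamma(S)=\{v\in X\cap G':\beta_v<q\}$. By~\eqref{eq:balance} and the stopping rule of step (I),
\[
|S|-|\Gamma(S)|\le\frac mN\,\big|\{v\in X:\alpha_v\le q\le\beta_v\}\big|+2\eta^2m\le2\eta m.
\]
By Hall's theorem, some matching misses at most $2\eta m$ members of $X\cap G$. By~\eqref{eq:balance}, it misses at most $3\eta m$ members of $X\cap G'$. Add $(a_u,b_v)$ to $E_t$ for each of its pairs $(u,v)$, and do this for all $X,G,G'$. The vertex $a_v$ is used only toward the next group and $b_v$ only toward the previous one, so $E_t$ is a matching. Each of the $(1-1/k)N/m$ consecutive pairs gives $X$ at least $m|X|/N-3\eta m$ links. This proves (a).

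Call a member $v$ of an open class \emph{bad} if $r_t(v)<k$ and $E_t$ misses $a_v$, or if $r_t(v)>1$ and $E_t$ misses $b_v$. An open class has at most $5\eta m$ bad members in each group. For any class $X$, let $\rho_X$ be the minimum, over groups, of the number of members of $X$ in the group that are not bad. In every group keep exactly $\rho_X$ such members, and number them $1,\dots,\rho_X$. The kept members of $X$ with a given rank and a given number form a new family. It has one index in each new block, and (b) holds.

An old family has at most $1/\eta+8$ classes. By~\eqref{eq:balance}, each class loses at most $\eta^2N$ members, and an open class loses at most $5\eta N$ more. Together with the members discarded in step (I), the loss is at most $(12+6k)\eta N\le12k\eta N$.
\end{proof}

After phase $t$, the following invariants hold.
\begin{itemize}
\item[(I1)] Twins were also twins after every earlier phase, and they have the same ranks $r_1,\dots,r_t$. At least $(1-12k\eta t)n'$ indices belong to families.
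\item[(I2)] We have $P\cup E_t\subseteq M_t$. If $u$ and $v$ are twins and $y(a_u)+y(b_v)>\lambda_t$, then $P\cup E_t$ contains an edge other than $(a_u,b_v)$ that touches $a_u$ or $b_v$.
\end{itemize}

\paragraph{Proof of (I1):} Every class lies within an old family. The claim follows by induction from parts (b) and (c) of Lemma~\ref{lem:merge}.

\paragraph{Proof of (I2):} Under $c_t$, the cheapest-first rule begins with the old links and selects $P$. It then scans $E_t$. These edges are admissible and share no vertex with $P$ or with each other, so it keeps them all.

Twins $u,v$ lie in one class. If $y(a_u)+y(b_v)>\lambda_t$, then $\alpha_u>\beta_v$, so this class is not quiet. If it is not open, then $P$ matches $a_u$ or $b_v$. If it is open, then $E_t$ does, by Lemma~\ref{lem:merge}(b). The edge in question is a link, so it lies within a block. Since $u$ and $v$ lie in different blocks, it is not $(a_u,b_v)$.

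\paragraph{The last links:} Let $M$ be the output of the algorithm. After phase $T$, every family has the same size $N\ge8$. For a given family, consider the edges $(a_u,b_v)\notin M$ between distinct members. They form a bipartite graph with $N$ vertices per side and minimum degree at least $N-2\ge N/2$. By Hall's theorem it has a perfect matching. Let $E_{T+1}$ be the union of these matchings over all families.

\section{Analysis}\label{sec:analysis}

We first check that the answers are correct for the final costs $c$. We then show that $M$ is far from optimal.

\subsection{Consistency}

Call an edge \emph{late} for phase $t$ if it lies in $E_s$ for some $s>t$. The costs $c_t$ and $c$ differ only on late edges. By (I1), a late edge joins indices that are twins after phase $t$. It costs more than $\lambda_t$ under both $c_t$ and $c$.

\begin{lemma}\label{lem:consistent}
For every $t$, the matching $M_t$ is the cheapest-first answer to the $t$-th step under $c$, and its edges have the costs that were reported.
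\end{lemma}

\begin{proof}
Under either cost function, the rule selects $P\cup E_t$ before it reaches any late edge. By (I2), it then rejects every admissible late edge. All other edges have the same cost under $c_t$ and $c$. So the two runs give the same matching, and it contains no late edge.
\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:error}
The output satisfies $c(M)\ge n/2-\gamma n/4$, whereas $\opt\le n/2-3\gamma n/4$.
\end{lemma}

\begin{proof}
By (I1), at least $0.88n'\ge3n/4$ indices belong to families after phase $T$. Match them by $E_{T+1}$, at cost $1/2-\gamma$ each, and match $a_v$ to $b_v$ for all other $v$. This gives the bound on $\opt$.

Define the \emph{height} $h(v)=\sum_{t=1}^T\big(r_t(v)-\frac{k+1}2\big)$ for $v\le n'$, and put $h(v)=0$ for $v>n'$. Let $(a_u,b_v)\in E_t$ with $t\le T$. The ranks of $u$ and $v$ agree before phase $t$, by (I1). They agree after phase $t$, because $u$ and $v$ then share a block. Hence $h(v)=h(u)+1$.

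Every block formed in phase $t$ contains $m$ old blocks of each rank. By induction, the ranks of a uniformly random index $v\le n'$ are independent and uniform. So $h$ has mean $0$ and variance at most $Tk^2/12$. Call $u$ \emph{extreme} if $|2\gamma h(u)|>1/8$. By Chebyshev's inequality and~\eqref{eq:param}, the fraction of extreme indices is at most $256\gamma^2Tk^2/12\le1/8$.

Let $\varphi(v)$ be the point of $[-1/4,1/4]$ nearest to $2\gamma h(v)$. We claim that every edge satisfies
\begin{equation}\label{eq:dual}
c_T(a_u,b_v)\ \ge\ \tfrac12+\varphi(u)-\varphi(v)-2\gamma\cdot\mathbf 1[u\text{ is extreme}].
\end{equation}
This is clear if $u=v$ or if the cost is $1$. A link costs at least $1/2-2\gamma$ and has $\varphi(v)\ge\varphi(u)$, which suffices when $u$ is extreme. When $u$ is not extreme, neither value is truncated, so $\varphi(v)=\varphi(u)+2\gamma$. This proves~\eqref{eq:dual}.

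Sum~\eqref{eq:dual} over the perfect matching $M$. The values of $\varphi$ cancel, leaving $c_T(M)\ge n/2-\gamma n/4$. Since $M$ avoids $E_{T+1}$, we have $c(M)=c_T(M)$.
\end{proof}

The error of the algorithm is thus at least $\gamma n/2>\eps n$. It remains to see when~\eqref{eq:param} holds. If $T\le\ln n$, then $km\le(k\ln n)^{O(1)}$. So there is an absolute constant $\kappa_0>0$ such that~\eqref{eq:param} holds whenever
\begin{equation}\label{eq:range}
1\le T\le\kappa_0\min\Big\{\frac1{k^2\eps^2},\ \frac{\ln n}{\ln(k\ln n)}\Big\}.
\end{equation}
Taking $k=2$ gives the first lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $\kappa>0$ with the following property. Let $1\le T\le\kappa\min\{\eps^{-2},\ln n/\ln\ln n\}$. For every deterministic algorithm that takes at most $T$ greedy steps, there is a metric instance of size $n$ on which its output is not $\eps$-approximate. This holds even if all steps are answered by the cheapest-first rule.
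\end{theorem}

\subsection{Analysis for Near-Maximum Matchings}\label{sec:near}

A maximal matching may have only half the maximum size. We now show that this slack is not the cause of the lower bound. For $0<\delta\le1/2$, a \emph{$\delta$-step} is a greedy step that also returns a vertex cover $Z$ of the admissible graph, and whose maximal matching has at least $(1-\delta)|Z|$ edges.

Take $k=\lceil2/\delta\rceil$ and replace step (II) as follows. Let $G^+$ consist of the edges admissible under $c_{t-1}$, together with an extra \emph{virtual} edge $(a_v,b_v)$ for every loud $v$. Parallel edges are allowed. By K\H{o}nig's theorem, $G^+$ has a matching $M^+$ and a vertex cover $Z$ of equal size. In particular, $M^+$ matches every vertex of $Z$. Let $P$ be the non-virtual part of $M^+$.

Give each loud $v$ a \emph{side}. The side is $A$ if $a_v\in Z$. Otherwise $b_v\in Z$, and the side is $B$. The pairs $\{u,v\}$ with $u\ne v$ and $(a_u,b_v)\in P$ form a graph of maximum degree two, which we color properly with three colors. In each family, the loud indices whose virtual edge lies in $M^+$ form two open classes, according to side. The other loud indices form six classes, according to side and color. In step (III), apply Lemma~\ref{lem:merge} and extend the matching $P\cup E_t$ to a maximal matching $M_t$ of the edges admissible under $c_t$. Answer with $M_t$ and $Z$.

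\begin{lemma}
These answers are valid $\delta$-steps for the final costs $c$.
\end{lemma}

\begin{proof}
The proof of (I1) is unchanged, and so is the proof of (I2) for quiet and open classes. Let $u,v$ be twins in a loud class that is not open. They have the same side, so $a_u\in Z$ or $b_v\in Z$. This vertex is matched by $M^+$, but not by its virtual edge, and hence it is matched by $P$. Also $(a_u,b_v)\notin P$, since $u$ and $v$ have the same color. So (I2) holds. It follows that $M_t$ contains no late edge and is maximal under $c$.

An edge that is admissible under $c$ but not under $c_{t-1}$ lies in $E_s$ for some $s\ge t$. It therefore joins two members of one class of phase $t$. Its cost is at least $\lambda_t$, so this class is not quiet. The two members have the same side, so $Z$ covers the edge. Hence $Z$ covers all edges admissible under $c$.

A family with $w>0$ loud members has $w\ge6k\eta N$. By Lemma~\ref{lem:merge}(a), replacing its virtual edges in $M^+$ by its new links loses at most $w/k+6\eta N\le2w/k$ edges. The virtual edges form a matching of $G^+$, so there are at most $|Z|$ loud indices in all. Therefore $|M_t|\ge(1-2/k)|Z|\ge(1-\delta)|Z|$.
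\end{proof}

Lemma~\ref{lem:error} did not depend on step (II). With~\eqref{eq:range}, we obtain the second lower bound.

\begin{theorem}\label{thm:near}
There is a constant $\kappa>0$ with the following property. Let $1\le T\le\kappa\min\{\delta^2/\eps^2,\ \ln n/\ln(\delta^{-1}\ln n)\}$. No deterministic algorithm finds an $\eps$-approximate matching on all metric instances of size $n$ with at most $T$ $\delta$-steps.
\end{theorem}

\section{Fewer Greedy Steps on Smaller Instances}\label{sec:upper}

The adversary merges blocks in every phase, and it can do so only $O(\log n)$ times. We now show that every adversary faces a limit of this kind, and that an algorithm can exploit it.

\subsection{Preliminaries}

In this section, $V=A\cup B$ and $N=2n$. For $p:V\to\mathbb R$ and $e=(a,b)$, put
\[
\nabla_ep=p(b)-p(a),\qquad \viol_e(p)=\nabla_ep-c(e),\qquad \val(p)=\sum_{b\in B}p(b)-\sum_{a\in A}p(a).
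\]
The next lemma is the standard greedy argument over geometric weight classes.

\begin{lemma}\label{lem:separate}
Given $p\in[0,1]^V$, one can use $\lceil\log_2(8/\eps)\rceil$ greedy steps to find a matching $M$ of edges with positive violation such that
\[
\opt\ge\val(p)-4\sum_{e\in M}\viol_e(p)-\eps n/8.
\]
\end{lemma}

\begin{proof}
In step $i$, exclude the vertices already matched, and use $y(a)=-p(a)$ and $y(b)=p(b)-2^{-i}$ on the rest. Add the answer to $M$. An optimal matching $M^*$ satisfies $\opt=\val(p)-\sum_{e\in M^*}\viol_e(p)$. Its edges with violation at most $\eps/8$ contribute at most $\eps n/8$ to the sum. Any other edge of $M^*$ has violation in $(2^{-i},2^{1-i}]$ for some step $i$. After that step, it touches an edge of $M$ with violation above $2^{-i}$. Each edge of $M$ touches at most two edges of $M^*$, which gives the factor $4$.
\end{proof}

Let $\hat c$ equal $c$ on the edges returned so far and $1$ elsewhere. Let $U$ be the current optimum for $\hat c$. We will use the following fact:
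\begin{equation}\label{eq:star}
\text{some }p^*\in[0,1]^V\text{ has }\val(p^*)=U\text{ and }\viol_e(p^*)\le0\text{ for all returned edges }e.
\end{equation}
Indeed, linear programming duality gives $p^*$ with $\nabla_ep^*\le\hat c(e)$ for all $e$, and with equality on an optimal matching. Shift it so that $\min_Ap^*=0$. Then $p^*\le1$ on $B$, and $p^*(a)\le p^*(b)$ on every edge of that matching. So all values lie in $[0,1]$.

\subsection{Algorithm}

The algorithm keeps a lower bound $L\le\opt$, initially $0$. When $U-L\le\eps n$ between stages, it returns an optimal matching for $\hat c$. Otherwise it runs a \emph{stage}, for which it fixes
\[
D=U-L,\qquad K=\{p\in[0,1]^V:\val(p)\ge L+D/2\}.
\]
Let $T\ge2$ be the least integer with $TD/32>9000NJ\sqrt{\ln N}$, where $J=\lceil\log_2T\rceil$. Put
\[
\sigma=\frac1{J\sqrt{\ln N}},\qquad f(s)=\tfrac12\max(\sigma-s,0)^2-\tfrac12\sigma^2 .
\]
The function $f$ is convex, differentiable and nonincreasing, with $f(0)=0$ and $f'(0)=-\sigma$.

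The stage maintains a convex function $\Phi(p)=512\|p\|_2^2+\sum_ef_e(s_e(p))$. The sum starts empty and gains one term for each edge returned during the stage. Repeated edges count as separate copies. For an edge $e$ returned in phase $t$ at the point $p_t$, put
\[
s_e(p)=\nabla_ep_t-\nabla_ep,\qquad v_e=\viol_e(p_t)>0.
\]
Each such edge is \emph{active} or \emph{retired}. Phase $t$ has three steps.

\begin{itemize}
\item[(I)] \emph{Dual update:} Let $p_t$ minimize $\Phi$ over $K$. Retire every active edge with $s_e(p_t)\ge\sigma/2$, replacing $f_e$ by its tangent line at $s_e(p_t)$.
\item[(II)] \emph{Greedy steps:} Obtain $M_t$ from Lemma~\ref{lem:separate} at $p_t$. If $\sum_{e\in M_t}v_e\le D/32$, increase $L$ by $D/4$ and end the stage. Otherwise, end the stage if now $U\le L+D/2$.
\item[(III)] \emph{Penalty update:} Each $e\in M_t$ with $v_e\le\sigma$ becomes active, with $f_e=f$. Every other $e\in M_t$ is retired at once, with $f_e(s)=-\sigma s$.
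\end{itemize}

When $L$ is increased, Lemma~\ref{lem:separate} and $D>\eps n$ give $\opt\ge L+D/2-D/8-D/8$ for the old value of $L$. So $L$ remains a lower bound, and the output costs at most $U\le\opt+\eps n$. Each stage reduces $U-L$ to at most $3D/4$.

\subsection{Efficiency}

We show that a stage ends within $T$ phases. The main tool says that, apart from a bounded number of edges overall, each new matching is spectrally negligible in the graph built so far.

\begin{lemma}\label{lem:mark}
Let $H_0,H_1,\dots,H_T$ be multigraphs on $V$, with $H_0$ empty. Suppose that $H_t$ arises from $H_{t-1}$ by deleting some edges and then inserting a matching $M_t$, with at most $R$ deletions in total. For every $\theta>0$, one can mark at most $8N\ln N/\theta+8R$ inserted edges so that, for all $t$ and all $g:V\to\mathbb R$,
\begin{equation}\label{eq:dom}
\sum_{e\in M_t\text{ unmarked}}(\nabla_eg)^2\le\theta\sum_{e\in H_t}(\nabla_eg)^2 .
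\end{equation}
\end{lemma}

\begin{proof}
A \emph{soft partition} is a finite list of nonzero functions $x:V\to\mathbb R_{\ge0}$ that sum to $1$ at every vertex. Write $|x|=\sum_vx(v)$, and for $e=uv$ put
\[
h_e=\sum_x\big(\sqrt{x(u)}-\sqrt{x(v)}\big)^2=2-2\sum_x\sqrt{x(u)x(v)}\ \in[0,2].
\]
Let $F(H)$ be the minimum, over soft partitions, of
\begin{equation}\label{eq:entropy}
\sum_x\sum_vx(v)\ln\frac{|x|}{x(v)}+\frac\theta2\sum_{e\in H}h_e .
\end{equation}
With the first formula for $h_e$, this has the form $\sum_x|x|\,\xi(x/|x|)$ for a continuous function $\xi$ on the probability simplex. The convex hull of the graph of $\xi$ is compact, so the minimum is attained. The partition with one part shows that $0\le F(H)\le N\ln N$.

For $e\in M_t$, compute $h_e$ in a fixed optimal partition for $H_t$, and mark $e$ if $h_e>1/4$. Using the same partition for $H_t-M_t$ shows that inserting $M_t$ raises $F$ by at least $\frac\theta2\sum_{e\in M_t}h_e$. Deleting an edge lowers $F$ by at most $\theta$, since $h_e\le2$ in every partition. Hence the sum of $h_e$ over all inserted edges is at most $2N\ln N/\theta+2R$. This bounds the number of marks.

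To prove~\eqref{eq:dom}, take a part $x$ of the optimal partition for $H_t$. Let $\tilde g$ be $g$ minus its $x$-weighted mean. For small $\tau$, replace $x$ by the two parts $x(1\pm\tau\tilde g)/2$, each of mass $|x|/2$. Up to $O(\tau^4)$, the first term of~\eqref{eq:entropy} falls by $\frac{\tau^2}2\sum_vx(v)\tilde g(v)^2$, and each $h_{uv}$ rises by $\frac{\tau^2}4\sqrt{x(u)x(v)}\,(g(u)-g(v))^2$. Optimality therefore gives
\[
\sum_vx(v)\tilde g(v)^2\le\frac\theta4\sum_{uv\in H_t}\sqrt{x(u)x(v)}\,(g(u)-g(v))^2 .
\]
Since $M_t$ is a matching, we also have
\[
\sum_{uv\in M_t}\min\{x(u),x(v)\}\,(g(u)-g(v))^2\le2\sum_vx(v)\tilde g(v)^2 .
\]
Combine these inequalities, sum over $x$, and use $\sum_x\sqrt{x(u)x(v)}\le1$. With $\omega_{uv}=\sum_x\min\{x(u),x(v)\}$, we get
\[
\sum_{e\in M_t}\omega_e(\nabla_eg)^2\le\frac\theta2\sum_{e\in H_t}(\nabla_eg)^2 .
\]
By Cauchy--Schwarz, $\omega_{uv}=1-\frac12\sum_x|x(u)-x(v)|\ge1-\sqrt{h_{uv}}$. This is at least $1/2$ for an unmarked edge.
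\end{proof}

We need~\eqref{eq:dom} for the function $\psi(d)=\min\{d^2,\sigma|d|\}$ in place of the square. For real $z$, let $\chi_z(s)=\min\{\sigma,\max\{0,s-z\}\}$. Put $d=|s-s'|$ and $\ell=\min\{d,\sigma\}$. As a function of $z$, the difference $|\chi_z(s)-\chi_z(s')|$ is a trapezoid of height $\ell$, with a plateau of length $|d-\sigma|$ and two ramps of width $\ell$. So
\[
\int_{\mathbb R}(\chi_z(s)-\chi_z(s'))^2\,dz=\sigma\psi(d)-\ell^3/3\ \in\ \big[\tfrac23\sigma\psi(d),\ \sigma\psi(d)\big].
\]
Applying~\eqref{eq:dom} to $\chi_z\circ g$ and integrating over $z$ gives
\begin{equation}\label{eq:dompsi}
\sum_{e\in M_t\text{ unmarked}}\psi(\nabla_eg)\le2\theta\sum_{e\in H_t}\psi(\nabla_eg).
\end{equation}

Suppose now that a stage completes $T$ phases without ending. Let $R$ be the number of edges it has retired. We bound the final minimum of $\Phi$ from both sides.

\begin{lemma}\label{lem:above}
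After $T$ phases, $\min_K\Phi\le512N-\frac\sigma{16}\sum_ev_e-\frac{\sigma^2}{16}R$.
\end{lemma}

\begin{proof}
The stage has not ended, so the point $p^*$ of~\eqref{eq:star} lies in $K$. It satisfies $\|p^*\|_2^2\le N$, and $s_e(p^*)\ge v_e>0$ for every edge $e$ in the sum. We bound the contribution of $e$ to $\Phi(p^*)$.

An active edge has $v_e\le\sigma$ and contributes at most $f(v_e)\le-\sigma v_e/2$. An edge retired in step (III) has $v_e>\sigma$ and contributes at most $-\sigma v_e\le-(\sigma v_e+\sigma^2)/2$. For an edge retired in step (I) at a value $s\ge\sigma/2$, the tangent is nonincreasing and equals $-\min\{s,\sigma\}^2/2$ at $0$. Since $v_e\le\sigma$, this edge contributes at most $-\sigma^2/8\le-(\sigma v_e+\sigma^2)/16$.
\end{proof}

\begin{lemma}\label{lem:below}
After $T$ phases, $\min_K\Phi\ge-33N-\frac{\sigma^2}{16}R$.
\end{lemma}

\begin{proof}
Initially $\min_K\Phi\ge0$. Retirement in step (I) preserves convexity, as well as the value and gradient of $\Phi$ at $p_t$. So $p_t$ remains a minimizer, and only step (III) can lower the minimum.

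Let $\Phi$ and $\Phi'$ be the functions before and after step (III) of phase $t$. Let $H_t$ consist of $M_t$ and the edges active just before that step. Fix $p\in K$ and put $d_e=\nabla_e(p-p_t)$. We use four facts.
\begin{itemize}
\item The derivative of $\Phi$ at $p_t$ in the direction $p-p_t$ is nonnegative.
\item An active edge has $s_e(p_t)<\sigma/2$, so $f''=1$ within distance $\sigma/2$ of $s_e(p_t)$. At $p$, its term exceeds its linearization at $p_t$ by at least $\psi(d_e)/4$.
\item The term $512\|p\|_2^2$ exceeds its linearization by $512\|p-p_t\|_2^2\ge256\sum_{e\in M_t}d_e^2$.
\item Each new term is at least $-\sigma|d_e|$.
\end{itemize}
Together with $\psi(d)\le d^2$, they give
\begin{equation}\label{eq:step}
\Phi'(p)-\Phi(p_t)\ge\frac14\sum_{e\in H_t}\psi(d_e)+\sum_{e\in M_t}\big(128d_e^2-\sigma|d_e|\big).
\end{equation}

The graphs $H_t$ lose only retired edges. Apply Lemma~\ref{lem:mark} to them at each scale $\theta_j=2^{-j}/(512J)$, for $j=1,\dots,J$. Let $j(e)$ be the largest $j$ for which $e$ is unmarked, and let $j(e)=0$ if there is none. Averaging~\eqref{eq:dompsi} over the scales gives
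\[
\frac14\sum_{e\in H_t}\psi(d_e)\ge\sum_{e\in M_t,\ j(e)\ge1}64\cdot2^{j(e)}\,\psi(d_e).
\]
For $w\ge1$, both $w\psi(d)-\sigma|d|$ and $wd^2-\sigma|d|$ are at least $-\sigma^2/(4w)$. By~\eqref{eq:step}, phase $t$ therefore lowers the minimum by at most $\frac{\sigma^2}{256}\sum_{e\in M_t}2^{-j(e)}$.

An edge with $j(e)=j<J$ is marked at scale $\theta_{j+1}$. There are at most $TN\le2^JN$ edges in all. Summing over all phases,
\[
\sum_e2^{-j(e)}\le\sum_{j=0}^{J-1}2^{-j}\Big(\frac{8N\ln N}{\theta_{j+1}}+8R\Big)+N\le8192J^2N\ln N+16R+N.
\]
Multiply by $\sigma^2/256$, and use $\sigma^2J^2\ln N=1$ and $\sigma\le1$.
\end{proof}

The terms in $R$ cancel when we compare Lemmas~\ref{lem:above} and~\ref{lem:below}. We obtain
\[
\sum_ev_e\le16\cdot545\,N/\sigma<9000NJ\sqrt{\ln N}.
\]
But each of the $T$ phases contributed more than $D/32$ to this sum, which contradicts the choice of $T$. So every stage ends within $T=O(X\log X)$ phases, where $X=2N\sqrt{\ln N}/D$.

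The values of $D$ decrease geometrically and exceed $\eps n$. The total number of phases is therefore $O(\eps^{-1}\sqrt{\log n}\,\log(\eps^{-1}\log n))$, and each phase takes $O(\log(1/\eps))$ greedy steps. If $\log n\le\eps^{-2}$, then $\log(\eps^{-1}\log n)=O(\log(1/\eps))$. Otherwise, the $O(1/\eps^2)$ steps of~\cite{LRZ} are already $O(\eps^{-1}\sqrt{\log n})$.

\begin{theorem}\label{thm:upper}
A deterministic algorithm finds an $\eps$-approximate matching with $O(\eps^{-1}\sqrt{\log n}\,\log^2(1/\eps))$ greedy steps, whichever maximal matchings are returned.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with the bound of~\cite{LRZ}, locate the threshold.

\begin{corollary}
Let $\eps\to0$. If $\log n\ge\eps^{-2}\log(1/\eps)$, then $Q(n,\eps)=\Theta(1/\eps^2)$. If $\log n=o(\eps^{-2}/\log^4(1/\eps))$, then $Q(n,\eps)=o(1/\eps^2)$.
\end{corollary}

\subsection{Extending the Upper Bound to OT and Unweighted Matching}

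Consider two distributions with at most $n$ support points each. Following~\cite{LRZ}, we reduce to assignment by making copies. Let $W=\lceil4n/\eps\rceil$. Round each distribution to one whose masses are multiples of $1/W$, changing each mass by less than $1/W$. A plan for either pair of distributions becomes a plan for the other after rerouting at most $n/W\le\eps/4$ mass, and this needs no access to the costs. Now apply Theorem~\ref{thm:upper}, with error $\eps/2$, to the $W$ unit copies on each side. The result is a transport plan with additive error $\eps$, after $O(\eps^{-1}\sqrt{\log(n/\eps)}\,\log^2(1/\eps))$ greedy steps on the copies.

For an unweighted bipartite graph, give edges cost $0$ and non-edges cost $1$. A non-edge never has positive violation at a point of $[0,1]^V$. So every step of the algorithm in this section computes a maximal matching in a subgraph of the input. The edges of cost $0$ in its output fall short of a maximum matching by at most $\eps n$. This is a $(1-O(\eps))$-approximation whenever the maximum matching has size $\Omega(n)$.

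\end{document}
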